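\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\ML}{\hat\delta^{\mathrm{ML}}}
\newcommand{\PA}{\hat\delta^{\mathrm{PA}}}

\title{The price of confidence in learning to steer with Brownian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the ergodic bounded velocity follower problem with unknown drift rates, Ankirchner et al.\ obtained logarithmic expected regret by averaging past positions. We determine the smallest regret that can be guaranteed with probability $1-T^{-\gamma}$. It is of order $\log^2T$, so that no algorithm has a logarithmic guarantee. The logarithmic rate returns exactly when an initial period of order at least $\log^3T$ is free of charge, and beyond this scale we find the sharp constant for every $\gamma>0$. It is attained by an explicit blend of the position average and the maximum likelihood estimator. For $\gamma\ge1/2$ all weight goes to the position average, although it is statistically inefficient, while maximum likelihood is strictly suboptimal.
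\end{abstract}

\noindent
{\small\textit{2020 MSC:} Primary 93E35; secondary 60F10, 62C20, 93E20\\
\textit{key words:} Data-driven stochastic control, bounded velocity follower problem, regret lower bounds, minimax quantiles, Brownian motion with broken drift}

\section{Introduction}

Learning algorithms for stochastic control are usually ranked by their expected regret. A system that is steered only once, however, produces a single trajectory, and its operator may want a bound that holds on this trajectory with high probability. One could expect such a bound to have the same order as the mean, and the most accurate estimator to give the best bound. We show that both expectations fail in the steering problem of Ankirchner, Christensen, Kallsen, Le Borne and Perko \cite{A}.

Those authors estimate the optimal switching point by a time average of the position. They prefer it to the maximum likelihood estimator because it is simpler to analyse. Since the average has the larger variance, replacing it looks like the obvious way to improve their algorithm. Our lower bound shows that at the customary confidence level $1-1/T$ there is nothing to gain: once a short practice period is granted, no strategy beats position averaging, even in the leading constant.

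\subsection{Problem formulation}

Let $\Theta\subset(-\infty,0)\times(0,\infty)$ be a compact rectangle with nonempty interior. For $\theta=(\theta_0,\theta_1)\in\Theta$ put $g=\theta_1-\theta_0$ and $\theta(u)=\theta_0+gu$. The learner selects a wheel position $u_t\in[0,1]$, and the state follows
\[
dX_t=\theta(u_t)\,dt+dW_t,\qquad X_0=x.
\]
A \emph{strategy} is a progressively measurable functional $u$ of the path of $X$ and of an independent random seed. We write $(\cF_t)$ for the completed filtration that these two generate and $\P_\theta$ for their law, which is given by Girsanov's theorem. A strategy may depend on every problem parameter except $\theta$.

When $\theta$ is known, the long-run average of $X_t^2$ is minimized by $u_t=1_{\{X_t\le\delta\}}$, where
\[
\delta=\delta(\theta)=\frac1{2\theta_0}+\frac1{2\theta_1},
\]
see \cite[Theorem 2.1]{A}. Let $X^*$ be the process controlled in this way, started at $x$ and driven by the same $W$. For integers $0\le S\le T$ the \emph{realised regret} is
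\[
\cR(S,T)=\int_S^T\big(X_t^2-(X_t^*)^2\big)\,dt .
\]
The interval $[0,S]$ is a practice period in which no cost is charged. The main theorem of \cite{A} states that $\E_\theta\cR(0,T)=O(\log T)$ for their algorithm, Adaptive Position Averaging with Clipping. For fixed $\gamma>0$ we study the minimax quantile
\[
M_\gamma(S,T)=\inf\Big\{r:\ \text{some strategy has }\sup_{\theta\in\Theta}\P_\theta\big(\cR(S,T)>r\big)\le T^{-\gamma}\Big\}.
\]

\subsection{Structure of the paper and main contributions}

Section \ref{sec:path} gives an exact formula for the realised regret. It leads to two explicit constants $0<\rho<\kappa$, where $\kappa$ is the asymptotic variance of the maximum likelihood estimator of $\delta$ and $\kappa+\rho$ is that of the position average.

Section \ref{sec:results} contains the results. Whenever $\log(1+S)=o(\log T)$,
\begin{equation}\label{order}
M_\gamma(S,T)\asymp\log T+\frac{\log^{5/2}T}{\sqrt{S+\log T}} .
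\end{equation}
In particular $M_\gamma(0,T)\asymp\log^2T$. If also $S/\log^3T\to\infty$, then $M_\gamma(S,T)/\log T\to\max_\Theta c_\gamma$, where
\begin{equation}\label{cgamma}
c_\gamma(\theta)=
\begin{cases}
\kappa+\sqrt{8\gamma\kappa\rho}-2\gamma\kappa,&\gamma\le\rho/(2\kappa),\\
\kappa+\rho,&\gamma\ge\rho/(2\kappa).
\end{cases}
\end{equation}
Thus the price of confidence rises from one variance to the other and then stops rising. The lower bounds hold for all strategies, including those which explore, randomize or gamble to recover earlier losses.

Section \ref{sec:prop} provides concentration and contraction estimates for the optimally controlled process. The theorems are proved in Section \ref{sec:proofs}.

\subsection{Related Literature}

The control problem originates in \cite{BSW}. Besides \cite{A}, the closest work is \cite{PYY}, which proves logarithmic expected regret for reflected Brownian motion, again with time averages. Both papers give upper bounds on the mean. For episodic control of diffusions, \cite{BHX} obtains nearly logarithmic bounds with high probability, but for a sum of conditionally expected losses. We know of no earlier result on the tail of the realised regret in the follower problem. Maximum likelihood estimation of a broken drift is treated in \cite{LP}. Sharp logarithmic constants for the typical regret in adaptive regression go back to \cite{LR,Lai}.

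Minimax quantiles are developed as a criterion in \cite{MVS}, and for interactive problems in \cite{BZOS}. In bandit problems, good expected regret conflicts with light tails \cite{FG,SZZ}. The cause there is insufficient exploration, which plays no role here.

We borrow several ideas. Lemma \ref{identity} is the duality computation behind the stochastic maximum principle \cite{YZ}. Running means are known to have pathwise regret bounds under square loss \cite[Chapter 3]{CBL}. The passage from an efficient to a robust estimator as risk aversion grows is familiar from risk-sensitive and $H^\infty$ filtering \cite{Wh,HSK}. Gaussian priors and exponential changes of measure are standard tools for lower bounds.

\section{A pathwise version of the bounded velocity follower problem}\label{sec:path}

Put $Y=X^*-\delta$, $u^*_t=1_{\{Y_t\le0\}}$ and $D=X-X^*$. With $b(y)=\theta(1_{\{y\le0\}})$ we have
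\[
dY_t=b(Y_t)\,dt+dW_t,\qquad dD_t=g\,(u_t-u_t^*)\,dt,\qquad D_0=0 .
\]
The first equation has a unique strong solution because $b$ is bounded and measurable \cite[Proposition 5.5.17]{KS}. Its stationary density $\pi(y)$ is proportional to $\exp(2b(y)y)$. We call $(0,\infty)$ side $0$ and $(-\infty,0]$ side $1$. Their stationary probabilities are $p_0=\theta_1/g$ and $p_1=-\theta_0/g$. For $y$ on side $i$ define
\[
f(y)=f_i=-\frac1{2\theta_i^2p_i},\qquad
h(y)=\frac y{\theta_i}+\frac1{2\theta_i^2},\qquad
\psi(y)=-\frac{y^2}{\theta_i}-\frac y{\theta_0\theta_1}.
\]
Note that $p_if_i=\partial\delta/\partial\theta_i$. Conditionally on side $i$, the stationary law has mean $-1/(2\theta_i)$ and variance $1/(4\theta_i^2)$. Writing $\pi(\phi)=\int\phi(y)\pi(y)\,dy$, we obtain $\pi(fh)=0$ and
\begin{equation}\label{kr}
\kappa:=\pi(f^2)=\sum_{i=0}^1\frac1{4\theta_i^4p_i},\qquad
\rho:=\pi(h^2)=\sum_{i=0}^1\frac{p_i}{4\theta_i^4}<\kappa .
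\end{equation}

\begin{Lemma}\label{identity}
For every strategy and all real $0\le s\le t$,
\begin{equation}\label{id}
\cR(s,t)=\int_s^t\big(D^2+g|\psi(Y)|\,|u-u^*|\big)\,dr-2\int_s^tD\,(f+h)(Y)\,dW-\big[D\psi(Y)\big]_s^t .
\end{equation}
\end{Lemma}

\begin{proof}
The derivative $\psi'=-2(f+h)$ is Lipschitz, and $\frac12\psi''+b\psi'=-2(y+\delta)$ for $y\neq0$. It\^o's formula gives
\begin{equation}\label{dpsi}
d\psi(Y)=-2X^*dt-2(f+h)(Y)\,dW .
\end{equation}
Apply the product rule to $D\psi(Y)$ and use $X^2-(X^*)^2=D^2+2DX^*$. Finally, $\psi(Y)(u-u^*)\ge0$ because $\psi(y)$ has the sign of $y$.
\end{proof}

\section{Learning the optimal control with high probability}\label{sec:results}

Throughout, $\ell=\log T$ and $\gamma>0$ is fixed. We write $S=T^{o(1)}$ if $S=S(T)$ satisfies $\log(1+S)=o(\ell)$; this includes $S=0$. The first result rules out a logarithmic guarantee after short practice periods.

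\begin{Th}\label{gust}
There are $c,c'>0$ such that for all large $T$, all $0\le S\le c'\ell^3$ and every strategy,
\[
\sup_{\theta\in\Theta}\P_\theta\Big(\cR(S,T)>\frac{c\,\ell^{5/2}}{\sqrt{S+\ell}}\Big)>T^{-\gamma}.
\]
\end{Th}
\begin{proof}See Section \ref{pf:gust}.\end{proof}

The second lower bound identifies the constant and is local in the parameter.

\begin{Th}\label{lower}
Let $S=T^{o(1)}$, let $U\subset\Theta$ be a neighbourhood of an interior point $\theta^\circ$, and let $c_*<c_\gamma(\theta^\circ)$. For all large $T$, every strategy satisfies
\[
\sup_{\theta\in U}\P_\theta\big(\cR(S,T)>c_*\ell\big)>T^{-\gamma}.
\]
\end{Th}
\begin{proof}See Section \ref{pf:lower}.\end{proof}

One algorithm matches both bounds. Fix a compact rectangle $\Theta'\subset(-\infty,0)\times(0,\infty)$ containing $\Theta$ in its interior, and a Lipschitz function $\beta:\Theta'\to[0,1]$. Set
\[
K=1+\max_{\Theta'}|\delta|,\qquad S_1=\max(S,\lceil\ell^3\rceil),\qquad\varepsilon=(\ell^3/S_1)^{1/4},\qquad n_0=\varepsilon^2S_1 .
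\]
Give the data the weight $\omega_s=\varepsilon^2$ for $s\le S_1$ and $\omega_s=1$ afterwards. Let $\hat\theta_t$ be the projection onto $\Theta'$ of the weighted maximum likelihood estimator
\begin{equation}\label{mle}
\left(\frac{\int_0^t\omega_s1_{\{u_s=i\}}\,dX_s}{\int_0^t\omega_s1_{\{u_s=i\}}\,ds}\right)_{i=0,1},\qquad 0/0:=0,
\end{equation}
and put $\ML_t=\delta(\hat\theta_t)$.

\medskip\noindent\textbf{Algorithm (Blended Position Averaging($\beta$))}
\begin{enumerate}
\item Always steer with $u_t=1_{\{X_t\le z_t\}}$. The threshold $z$ starts at $0$ and is constant between updates.
\item At the times $t=2^j<S_1$, $j\ge0$, and at $t=S_1$, set $z_t=\ML_t$.
\item At each integer $t>S_1$ compute the position average
\[
\PA_t=\frac1{n_0+t-S_1}\Big(n_0\ML_{S_1}+\int_{S_1}^t(z_s-X_s)\,ds\Big),
\]
and let $z_t$ be $\beta(\hat\theta_t)\PA_t+(1-\beta(\hat\theta_t))\ML_t$, clipped to $[-K,K]$.
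\end{enumerate}

The optimal weight is $\beta_\gamma(\theta)=\min\big(1,\sqrt{2\gamma\kappa/\rho}\big)$. It satisfies
\begin{equation}\label{twoforms}
c_\gamma=\kappa+(2\beta_\gamma-\beta_\gamma^2)\rho=\kappa+\beta_\gamma\rho+2\gamma\kappa\,\frac{1-\beta_\gamma}{\beta_\gamma}.
\end{equation}

\begin{Th}\label{upper}
There is a constant $C$ such that for all large $T$, all $0\le S\le T$ and all $\theta\in\Theta$, the algorithm with $\beta=\beta_\gamma$ satisfies
\[
\cR(S,T)\le c_\gamma(\theta)\,\ell+C\Big(1+\varepsilon\ell+\frac{\ell^{5/2}}{\sqrt{S+\ell}}\Big)
\]
with $\P_\theta$-probability at least $1-T^{-\gamma}$.
\end{Th}
\begin{proof}See Section \ref{pf:upper}.\end{proof}

\begin{Cor}
If $S=T^{o(1)}$, then \eqref{order} holds. If moreover $S/\ell^3\to\infty$, then $M_\gamma(S,T)/\ell\to\max_\Theta c_\gamma$.
\end{Cor}
\begin{proof}
Combine the three theorems, noting that $c_\gamma$ is continuous, that $\varepsilon\le1$, and that $\varepsilon\to0$ in the second case.
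\end{proof}

For $S=O(\ell^3)$ we obtain the order but not the constant. Since $\rho<\kappa$, we have $\beta_\gamma\equiv1$ whenever $\gamma\ge1/2$. The optimal algorithm then updates by position averaging alone after time $S_1$. The opposite choice is suboptimal for every $\gamma>0$.

\begin{Prop}\label{ml}
Let $S=T^{o(1)}$ and $S/\ell^3\to\infty$. For every $\theta\in\Theta$ and $c_*<\kappa+\sqrt{8\gamma\kappa\rho}$, the algorithm with $\beta\equiv0$ satisfies $\P_\theta(\cR(S,T)>c_*\ell)>T^{-\gamma}$ for all large $T$.
\end{Prop}
\begin{proof}See Section \ref{pf:ml}.\end{proof}

For example, $\theta=(-1,1)$ gives $\kappa=1$ and $\rho=1/4$. At confidence $1-1/T$ position averaging attains the optimal constant $5/4$, whereas maximum likelihood needs at least $1+\sqrt2$.

\section{Properties of Brownian motion with broken drift}\label{sec:prop}

From now on $T$ is large. Positive constants $c,C$ may change from line to line and do not depend on $S$, $T$, $\theta\in\Theta$ or the strategy. An event holds \emph{with high probability} (w.h.p.) if its complement has probability at most $CT^{-2\gamma-2}$. We write $H\lesssim H'$ if w.h.p.\ $|H|\le CH'$, simultaneously for all times under consideration. For random quantities, $O(\cdot)$ has the same meaning. We begin with two general tools.

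\begin{Lemma}\label{mart}
Let $N$ be a continuous local martingale with $N_0=0$.
\begin{enumerate}
\item $\P(N_t>\lambda\langle N\rangle_t+y\text{ for some }t)\le\exp(-2\lambda y)$ for $\lambda,y>0$.
\item $N_t\lesssim\sqrt{\ell(\langle N\rangle_t+T^{-10})}$ for all $t$ with $\langle N\rangle_t\le T^{10}$. This holds simultaneously for polynomially many martingales.
\item If $N$ is stopped when $\langle N\rangle$ reaches $y$, then $\P(N_T\ge-1)\ge1/(1+y)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Part 1 is the maximal inequality for the exponential supermartingale. For part 2, apply it to $\pm N$ with $y=C\ell/\lambda$ and all powers of two $\lambda\in[T^{-6},T^6]$. Part 3 is Cantelli's inequality.
\end{proof}

Part 2 will be used without comment to bound stochastic integrals. The cutoffs $T^{\pm10}$ are immaterial in every application.

\begin{Lemma}\label{tilt}
Fix $\gamma'<\gamma$. Let $B$ be a Brownian motion under $\P$, let $\eta$ be progressive with $\int_0^T\eta^2dt\le2\gamma'\ell$, and let $d\Q=L\,d\P$ with $L=\exp(\int_0^T\eta\,dB-\frac12\int_0^T\eta^2dt)$. Then events that hold w.h.p.\ under $\P$ have $\Q$-probability at least $1-C/T$. Events of $\Q$-probability at least $\ell^{-C}$ have $\P$-probability greater than $T^{-\gamma}$.
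\end{Lemma}
\begin{proof}
The first claim follows from $\E L^2\le T^{2\gamma'}$ and the Cauchy--Schwarz inequality. Under $\Q$ the process $\tilde B=B-\int\eta\,dt$ is a Brownian motion, and $\log L\le\int\eta\,d\tilde B+\gamma'\ell$. Hence $\Q(L>T^{(\gamma+\gamma')/2})\le T^{-c}$ by Lemma \ref{mart}, which gives the second claim.
\end{proof}

Put $c_0=\frac12\min_{\Theta}\min_i|\theta_i|$. Suppose that $d\tilde Y=(b(\tilde Y)+\alpha_t)\,dt+dB$, where $|\alpha|\le c_0$ before a stopping time $\sigma$. Before $\sigma$ the drift of $\cosh(c_0\tilde Y)$ is at most $c_0^2-\frac12c_0^2\cosh(c_0\tilde Y)$. Therefore
\begin{equation}\label{lyap}
\E\big[\cosh(c_0\tilde Y_t)1_{\{t\le\sigma\}}\mid\cF_s\big]\le2+\exp\big(-c_0^2(t-s)/2\big)\cosh(c_0\tilde Y_s).
\end{equation}
For a measurable $\phi$ with $|\phi(y)|\le C(1+|y|^j)$, define $\Phi$ by $\Phi(0)=0$ and
\[
\Phi'(y)=\frac2{\pi(y)}\int_{-\infty}^y\big(\phi(y')-\pi(\phi)\big)\pi(y')\,dy' .
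\]
The exponential form of $\pi$ gives $|\Phi'(y)|\le C(1+|y|^j)$ and $|\Phi(y)|\le C|y|(1+|y|^j)$. By It\^o's formula,
\begin{equation}\label{poisson}
\big(\phi(Y)-\pi(\phi)\big)\,dt=d\Phi(Y)-\Phi'(Y)\,dW .
\end{equation}

\begin{Lemma}\label{conc}
The following bounds hold simultaneously for integers $s\le T$ and real $t\in[s,2T]$.
\begin{enumerate}
\item $Y_t\lesssim\ell$.
\item If $|\phi(y)|\le C(1+|y|^j)$ with $j\in\{0,1,2\}$, then $\int_s^t(\phi(Y)-\pi(\phi))\,dr\lesssim\ell^{j+1}+\sqrt{\ell(t-s)}$.
\item There is an integer $\Lambda\asymp\ell$ such that w.h.p., for both signs and all $r\ge T^{-2}$,
\begin{equation}\label{occ}
c\Lambda\min(r,1)\le\int_s^{s+\Lambda}1_{\{0<\pm Y_t<r\}}\,dt\le C\Lambda r .
\end{equation}
\end{enumerate}
\end{Lemma}
\begin{proof}
1. Use \eqref{lyap} at integer times and Gaussian bounds on the increments of $W$ in between.

2. For $j\le4$ put $I=\int_s^t(1+|Y|^j)\,dr$. By \eqref{poisson} and part 1, $I\lesssim t-s+\ell^{j+1}+\sqrt{\ell^{j+1}I}$, so that $I\lesssim t-s+\ell^{j+1}$. For $j\le2$ the martingale in \eqref{poisson} thus has quadratic variation $\lesssim t-s+\ell^{2j+1}$, and the claim follows.

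3. If $\phi$ is the indicator of $\pm(0,r)$ with $r\le1$, then $\pi(\phi)\asymp r$ and $|\Phi'|\le Cr$. Hence the occupation time differs from $\Lambda\pi(\phi)$ by at most $Cr(\ell+\sqrt{\ell\Lambda})$, w.h.p.\ for all $s$ and all powers of two $r\in[T^{-2}/2,1]$. Choose $\Lambda/\ell$ large and use monotonicity in $r$.
\end{proof}

We call $[s,s+\Lambda]$ a \emph{block}. The next lemma shows that a small displacement from $Y$ is forgotten within a few blocks.

\begin{Lemma}\label{contr}
Let $E$ be right-continuous and of finite variation, with
\begin{equation}\label{Eeq}
dE=g'\big(1_{\{Y+E\le0\}}-1_{\{Y\le0\}}\big)\,dt+dB,\qquad g'\ge\min_\Theta g .
\end{equation}
On any interval, $|E|$ increases by at most the total variation of $B$. If \eqref{occ} holds, $|E_s|\le4K$, and $B$ has total variation $V$ on $(s,s+\Lambda]$, then
\[
|E_{s+\Lambda}|\le\tfrac14|E_s|+5V+T^{-2}.
\]
\end{Lemma}
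\begin{proof}
The first term of \eqref{Eeq} pushes $E$ towards zero, at speed $g'$ while $Y$ lies between $0$ and $-E$. This proves the first claim. Let $r=\max(|E_s|/4,T^{-2})\le K$. If $V\ge r$, then $|E_{s+\Lambda}|\le5V$. If $|E|\le r$ somewhere in the block, then $|E_{s+\Lambda}|\le r+V$. Otherwise $E$ keeps its sign, and \eqref{occ} gives $|E_{s+\Lambda}|\le5r-cg'\Lambda r/K<0$, which is impossible.
\end{proof}

\section{Proof of the regret rates}\label{sec:proofs}

We abbreviate $r_t=\sqrt{\ell/(t+\ell)}$. Since $D$ is $g$-Lipschitz, on every interval $I$ of length at least one
\begin{equation}\label{sup}
\sup_I|D|\le g+\Big(\int_ID^2dt\Big)^{1/2}.
\end{equation}

\subsection{Proof of Theorem \ref{gust}}\label{pf:gust}

The idea is that the learner may be misplaced by order $r_S$ just before an excursion whose height and duration are of order $\ell$. The optimal controller steers back at full speed during the excursion, so the learner cannot catch up.

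\emph{Step 1: the misplacement.} Fix an interior point $\theta$ and let $\theta'=\theta-(\mu,\mu)$, where $\mu=c_1r_S$ with $c_1$ small. Primes denote quantities computed from the same path $X$ with the parameter $\theta'$. Then $\Delta:=(\delta'-\delta)/3\asymp\mu$. The process $E=Y'-Y$ solves \eqref{Eeq} with $B=0$ and $E_0=-3\Delta$, and $D-D'=E+3\Delta$. Put $s=S+\Lambda$. By Lemma \ref{contr}, w.h.p.\ $|E_s|\le\Delta$, in which case $D_s\ge\Delta$ or $D_s'\le-\Delta$.

By \eqref{lyap} and Markov's inequality, for a large constant $C_1$ the event
\[
\Omega_0=\Big\{|E_s|\le\Delta,\ W_s\le0,\ |Y_s|+|Y_s'|\le C_1,\ \int_S^s(Y^2+Y'^2)\,dt\le C_1\ell\Big\}
\]
has $\P_\theta$-probability at least $1/4$. On $\Omega_0$ the density of $\P_{\theta'}$ with respect to $\P_\theta$ on $\cF_s$ is $\exp(-\mu W_s-\mu^2s/2)\ge T^{-\gamma/4}$, if $c_1$ is small. Hence one of the probabilities
\[
\P_\theta(\Omega_0,\ D_s\ge\Delta),\qquad\P_{\theta'}(\Omega_0,\ D'_s\le-\Delta)
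\]
is at least $T^{-\gamma/4}/8$. We continue on the first event; the second case is its mirror image. Here $\cR(S,s)\ge-\int_S^s(X^*)^2dt\ge-C\ell$.

\emph{Step 2: the excursion.} Let $t_1=\Delta/(2g)\le1$ and $n=c_2\ell$. Let $\varphi$ rise linearly from $0$ to $C_1+|\theta_0|+2$ on $[0,t_1]$ and continue with slope $1+|\theta_0|$. By the Cameron--Martin formula and symmetry, the event
\[
|W_{s+t}-W_s-\varphi(t)|\le1\quad\text{for all }t\le t_1+n,
\]
which is independent of $\cF_s$, has probability at least
\[
\exp\Big(-\frac12\int_0^{t_1+n}\dot\varphi^2dt\Big)\,\P\Big(\sup_{t\le n+1}|W_t|\le1\Big)\ge\exp(-C/\Delta-Cn).
\]
As $1/r_S\le\sqrt{c'}\,\ell+1$, this is at least $T^{-\gamma/2}$ for small $c_2$ and $c'$.

On this event $Y\ge-C$ and $D\ge\Delta/2$ on $[s,s+t_1]$. Afterwards $Y_{s+t_1+t}\ge1+t$ for $t\le n$, so that $u^*=0$ and $D$ cannot decrease. The regret integrand $D^2+2DX^*$ is at least $-C$ throughout, and at least $\Delta(t-K)$ at time $s+t_1+t$ if $t\ge K$. With $s_1=s+t_1+n$ we obtain
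\[
\cR(S,s_1)\ge c\,r_S\ell^2-C\ell,\qquad D_{s_1}\psi(Y_{s_1})\ge0,\qquad |Y_{s_1}|\le C\ell .
\]

\emph{Step 3: the loss is not recovered.} Let $A=\int_{s_1}^TD^2dt$, and let $N$ be the martingale term of \eqref{id}, started at $s_1$. Let $\tilde N$ be $N$ stopped when $\langle N\rangle$ reaches $\ell^7$. By Lemma \ref{mart}(3) and \eqref{lyap}, the event $\{\tilde N_T\ge-1,\ |Y_T|\le\ell^{1/4}\}$ has conditional probability at least $\ell^{-8}$ given $\cF_{s_1}$.

We have $\langle N\rangle_T\lesssim\ell^2A$. Thus w.h.p.\ $N_T=\tilde N_T$ if $A\le\ell^4$, and $N_T\ge-A/2$ if $A>\ell^4$. In both cases \eqref{id} and \eqref{sup} give
\[
\cR(s_1,T)\ge A/2-1-C\sqrt\ell\,(g+\sqrt A)\ge-C\ell .
\]
Altogether $\cR(S,T)\ge c\,r_S\ell^2-C\ell$ with probability at least $T^{-3\gamma/4}\ell^{-8}/8-CT^{-2\gamma-2}>T^{-\gamma}$. For small $c'$ the term $C\ell$ is less than half of $c\,r_S\ell^2$.\qed

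\subsection{Proof of Theorem \ref{lower}}\label{pf:lower}

We randomize $\theta$, bound the regret from below by observable quantities, and then tilt the innovations. In this proof $\kappa$ and $\rho$ are evaluated at $\theta^\circ$, and other objects belonging to $\theta^\circ$ carry the superscript $\circ$. By \eqref{twoforms} we can choose numbers $\beta\in(0,1)$ and $\gamma'$ with
\[
\kappa+(2\beta-\beta^2)\rho>c_*,\qquad\frac{\beta^2\rho}{2\kappa}<\gamma'<\gamma .
\]
Put $t_0=S+\exp(\sqrt\ell)$ and $\bar t=t_0+t$. Then $t_0=T^{o(1)}$, and $t_0$ exceeds every power of $\ell$. Integrals without limits run over $[S,T]$, and $\|\cdot\|$ is the norm of $L^2(S,T)$.

\emph{Step 1: the prior.} Let $v\sim N(0,\kappa/t_0)$ and
\[
\theta=\theta^v=\theta^\circ+v\,(f_0^\circ,f_1^\circ)/\kappa .
\]
By \eqref{kr}, the derivative of $\delta(\theta^v)$ at $v=0$ equals $1$. Let $\P$ be the joint law of $v$ and the observations. W.h.p.\ $\theta\in U$, and on this event Section \ref{sec:prop} applies conditionally on $v$. It suffices to show that $\P(\theta\in U,\ \cR(S,T)>c_*\ell)>T^{-\gamma}$.

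Define the $(\cF_t)$-adapted processes
\[
k_t=\frac{(1-u_t)f_0^\circ+u_tf_1^\circ}\kappa,\qquad
W^\circ_t=X_t-x-\int_0^t\theta^\circ(u_s)\,ds,\qquad
J_t=\frac{t_0}\kappa+\int_0^tk_s^2\,ds .
\]
Both $f_i^\circ$ are negative, so $J_t\asymp\bar t$ for every strategy, and $\log(J_T/J_S)=\ell+o(\ell)$. Since $dW^\circ=vk\,dt+dW$, Bayes' formula shows that $v$ given $\cF_t$ is normal with mean $\hat v_t=J_t^{-1}\int_0^tk\,dW^\circ$ and variance $1/J_t$. By L\'evy's characterization, $\nu_t=W_t^\circ-\int_0^t\hat vk\,ds$ is an $(\cF_t)$-Brownian motion. The error $e_t=\hat v_t-v$ satisfies
\begin{equation}\label{filter}
dW=d\nu+ek\,dt,\qquad de=\frac kJ\,d\nu,\qquad e_t=\frac1{J_t}\Big(\int_0^tk\,dW-\frac{vt_0}\kappa\Big)\lesssim\sqrt{\ell/\bar t}.
\end{equation}
Let $Y^\circ$ be the strong solution of $dY^\circ=b^\circ(Y^\circ)\,dt+dW^\circ$ with $Y_0^\circ=x-\delta^\circ$. It is $(\cF_t)$-adapted, and so are
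\[
G_t=X_t-Y_t^\circ-\delta(\theta^{\hat v_t}),\qquad
j_t=(f^\circ+h^\circ)(Y_t^\circ)-\kappa k_t,\qquad
w_t=\frac1{\kappa J_t}\int_S^tj\,d\nu .
\]
In the definition of $G$ we project $\theta^{\hat v_t}$ onto $\Theta$, which w.h.p.\ has no effect.

\emph{Step 2: comparison with the true processes.} Let $A$ be the first integral in \eqref{id}, taken over $[S,T]$. By \eqref{sup} and Lemma \ref{conc}, $\cR(S,T)-A\lesssim\ell^2(1+\sqrt A)$. Hence w.h.p.
\begin{equation}\label{large}
A>\ell^5\quad\Longrightarrow\quad\cR(S,T)>c_*\ell .
\end{equation}
Write $H\prec H'$ if there is $C$ such that w.h.p.\ the inequality $A\le\ell^5$ implies $|H|\le\ell^CH'$. Write $H\approx H'$ if $H-H'\prec t_0^{-1/4}$.

Cut $[S,T]$ into blocks $I_n$, the last one possibly incomplete, and let $m_n=\int_{I_n}|u-u^*|\,dt$. By \eqref{occ},
\[
m_n\le\frac1r\int_{I_n}|Y|\,|u-u^*|\,dt+C\Lambda r\qquad\text{for all }r\ge T^{-2}.
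\]
Optimizing over $r$ and using $|\psi(y)|\ge c|y|$ gives $\sum_nm_n^2\prec1$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{mismatch}
\int|u-u^*|\,\bar t^{-1}dt\prec t_0^{-1/2}.
\end{equation}

The difference $E=Y^\circ-Y$ solves \eqref{Eeq} with $g'=g^\circ$, $dB=(g-g^\circ)(u-u^*)\,dt$ and $E_0=\delta-\delta^\circ$. Both $g-g^\circ$ and $E_0$ are $\prec t_0^{-1/2}$. Iterating Lemma \ref{contr} from time $0$ gives $E\prec t_0^{-1/2}$. Iterating it from time $S$, with $V=|g-g^\circ|m_n$, gives $\|E\|\prec t_0^{-1/2}$. Now $D-G=E+\delta(\theta^{\hat v})-\delta(\theta^v)$, so Taylor's formula and \eqref{filter} show that
\begin{equation}\label{DGe}
\|D-G-e\|+\sup_{[S,T]}|D-G-e|\prec t_0^{-1/2}.
\end{equation}
As $f+h$ is Lipschitz in $y$ and smooth in $\theta$, we also have
\begin{equation}\label{coef}
\kappa k+j-(f+h)(Y)\prec t_0^{-1/2},\qquad|\kappa k-f(Y)|+|j-h(Y)|\prec|u-u^*|+t_0^{-1/2}.
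\end{equation}
In particular $j\prec1$ and $w\prec\bar t^{-1/2}$.

\emph{Step 3: averaging.} Let $H'$ be one of $e$, $w$, $J^{-1/2}$ and the constant $T^{-1/2}$. Let $H$ be one of these, or $D$, or $G$. We claim that, uniformly in $t\in[S,T]$,
\begin{equation}\label{avg}
\int_S^tHH'(\kappa k^2-1)\,ds\approx0,\qquad\int_S^tHH'jk\,ds\approx0,\qquad\int_S^tHH'(j^2-\rho)\,ds\approx0 .
\end{equation}
By \eqref{DGe} we may assume $H\ne G$. In all cases $H\prec1$, $\|H\|\prec1$ and $H'\prec\bar t^{-1/2}$. The drift and diffusion coefficients of $H'$ with respect to $W$ are $\prec\bar t^{-3/2}$ and $\prec\bar t^{-1}$ respectively.

By \eqref{mismatch}, \eqref{coef} and the Cauchy--Schwarz inequality, we may replace the factor multiplying $HH'$ by $\phi(Y)-\pi(\phi)$, where $\phi$ is $f^2/\kappa$, $fh/\kappa$ or $h^2$. By \eqref{poisson} the integral then equals
\[
\big[HH'\Phi(Y)\big]_S^t-\int_S^tHH'\Phi'(Y)\,dW-\int_S^t\Phi(Y)\,d(HH')-\big[\langle HH',\Phi(Y)\rangle\big]_S^t .
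\]
Expand $d(HH')$. The boundary term is $\prec t_0^{-1/2}$. All $dW$-integrands have norm $\prec t_0^{-1/2}$. All $dt$-integrands, except the one coming from $dD$, are $\prec|H|\bar t^{-1}+\bar t^{-3/2}$, whose integral is $\prec t_0^{-1/2}$. For the remaining term we use $\Phi(0)=0$:
\[
\int|H'\Phi(Y)|\,|dD|\prec t_0^{-1/2}\int|Y|\,|u-u^*|\,dt\prec t_0^{-1/2}.
\]
This proves \eqref{avg}.

\emph{Step 4: an observable lower bound.} By \eqref{id}, \eqref{DGe} and \eqref{coef},
\[
\cR(S,T)+\big[D\psi(Y)\big]_S^T\ge\|D\|^2-2\int D(f+h)(Y)\,dW\approx\|G+e\|^2-2\int(G+e)(\kappa k+j)\,dW .
\]
From \eqref{filter} we get $d(Je^2)=2ek\,dW+(k^2/J-e^2k^2)\,dt$ and $d(\kappa Jwe)=(ej+\kappa wk)\,d\nu+(jk/J)\,dt$. Together with \eqref{avg}, these give
\begin{align*}
2\int Ge\,dt-2\int G(\kappa k+j)\,dW&\approx-2\int G(\kappa k+j)\,d\nu,\\
\|e\|^2-2\kappa\int ek\,dW&\approx\kappa\log(J_T/J_S)-\kappa\big[Je^2\big]_S^T,\\
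-2\int ej\,dW&\approx2\kappa\int wk\,d\nu-2\kappa J_Tw_Te_T .
\end{align*}
Put $\Xi=2\kappa wk-2G(\kappa k+j)$, so that $\|\Xi\|\prec1$. Adding the three lines shows that w.h.p., on $\{A\le\ell^5\}$,
\begin{equation}\label{obs}
\cR(S,T)\ge\kappa\ell+\|G\|^2+\int\Xi\,d\nu-\kappa J_T(e_T^2+2w_Te_T)-\big[D\psi(Y)\big]_S^T-o(\ell).
\end{equation}
Likewise, $d(\kappa Jw^2)=2wj\,d\nu+(j^2/(\kappa J)-\kappa w^2k^2)\,dt$ and \eqref{avg} give
\begin{equation}\label{wnorm}
\|w\|^2\approx\rho\log(J_T/J_S)-\kappa J_Tw_T^2+2\int wj\,d\nu .
\end{equation}

\emph{Step 5: the tilt.} Let $\tau$ be the first time at which $\int_S^t\beta^2w^2k^2ds=2\gamma'\ell$, or $T$ if that is earlier. Define $\Q$ as in Lemma \ref{tilt}, with $B=\nu$ and $\eta=\beta wk1_{[S,\tau]}$, and put $d\tilde\nu=d\nu-\eta\,dt$. We say that a statement holds \emph{typically} if the event that $A\le\ell^5$ and the statement fails has $\Q$-probability decaying faster than every power of $1/\ell$. By Lemma \ref{tilt}, all preceding estimates hold typically.

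The density $d\Q/d\P$ is $\cF_T$-measurable, so $\sqrt{J_T}\,e_T$ is still standard normal under $\Q$. By \eqref{avg}, $T^{-1/2}\int j\,d\nu\approx T^{-1/2}\int j\,d\tilde\nu$, and the right side has quadratic variation $\approx\rho$. Hence typically $J_T(e_T^2+w_T^2)\le\sqrt\ell$.

Similarly, $\int wj\,d\nu\approx\int wj\,d\tilde\nu$, which has quadratic variation $\approx\rho\|w\|^2$. Apply Lemma \ref{mart}(1) to both signs with $\lambda=\ell^{-1/4}$ and $y=\ell^{3/4}$. Then \eqref{wnorm} shows that typically $\|w\|^2=\rho\ell+o(\ell)$. As $\int w^2k^2dt\approx\|w\|^2/\kappa$, the choice of $\gamma'$ ensures that typically $\tau=T$. In that case \eqref{avg} yields
\[
\|G\|^2+\int\Xi\eta\,dt\approx\|G-\beta w\|^2+(2\beta-\beta^2)\|w\|^2 .
\]

It remains to control the boundary term. We have $dY^\circ=(b^\circ(Y^\circ)+\hat vk+\eta)\,dt+d\tilde\nu$ with $\hat vk+\eta\prec t_0^{-1/2}$. By \eqref{lyap} under $\Q$ and the bound on $E$, typically $|Y_S|+|Y_T|\le\ell^{1/8}$. The process $D-(G-\beta w)$ is uniformly small, so \eqref{sup} on unit intervals gives $|D_S|+|D_T|\le C+2\|G-\beta w\|$. Thus typically
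\[
\big[D\psi(Y)\big]_S^T\le\|G-\beta w\|^2+C\sqrt\ell .
\]
Inserting these estimates into \eqref{obs}, we find that typically
\[
\cR(S,T)\ge\big(\kappa+(2\beta-\beta^2)\rho-o(1)\big)\ell+\int\Xi\,d\tilde\nu,\qquad\|\Xi\|^2<\ell^{C}.
\]
Stop the last integral when its quadratic variation reaches $\ell^C$. By Lemma \ref{mart}(3), the stopped integral is at least $-1$ with $\Q$-probability at least $1/(1+\ell^C)$. Taking \eqref{large} into account, we conclude that $\Q(\theta\in U,\ \cR(S,T)>c_*\ell)\ge\ell^{-C-1}$. Lemma \ref{tilt} completes the proof.\qed

\subsection{Proof of Theorem \ref{upper}}\label{pf:upper}

Steps 1 to 3 hold for any Lipschitz weight function, whose value at the true parameter we denote by $\beta$. Put $E=D+\delta-z$, so that $X-z=Y+E$. Then $E$ solves \eqref{Eeq} with $g'=g$ and $B=-z$. The process $D+\delta$ starts in $[-K,K]$ and only moves towards $z$, whence $|E|\le2K$ and $|D|\le2K$. Moreover,
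\begin{equation}\label{near}
u_t\ne u_t^*\quad\Longrightarrow\quad|Y_t|\le|E_t| .
\end{equation}

\emph{Step 1: the time before $S_1$.} We have $\int_s^t(u-u^*)\,dr=(D_t-D_s)/g$. Lemma \ref{conc} therefore gives, for integers $s$,
\begin{equation}\label{count}
\int_s^t1_{\{u=i\}}\,dr-p_i(t-s)\lesssim\ell+\sqrt{\ell(t-s)} .
\end{equation}
It follows that $\hat\theta_t-\theta\lesssim r_t$ and $z_t-\delta\lesssim r_t$ on $[0,S_1]$; for $t\le C\ell$ this is just boundedness. A block starting at or after $\Lambda$ contains at most two updates up to time $S_1$. Iterating Lemma \ref{contr} yields $|E_t|+|D_t|\lesssim r_t$ on $[0,S_1]$.

If $S<S_1$, then $S_1=\lceil\ell^3\rceil$. By Lemma \ref{conc} and \eqref{near}, we then have $\int_0^{S_1}(r_t+|u-u^*|)\,dt\lesssim\ell^2$ and $\int_0^{S_1}(1+Y^2)\,dt\lesssim\ell^3$. Also $\psi(Y)\lesssim r_S$ at all times in $[S,S_1]$ with $u\neq u^*$. Every term of \eqref{id} is thus $\lesssim r_S\ell^2$, and so
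\begin{equation}\label{early}
\cR(S,S_1)\lesssim r_S\ell^2=\frac{\ell^{5/2}}{\sqrt{S+\ell}} .
\end{equation}

\emph{Step 2: linearization after $S_1$.} From now on $t\in[S_1,T]$, and integrals without limits run over this interval. We redefine $\bar t=n_0+t-S_1$ and set
\[
\xi_t=\int_{S_1}^tf(Y)\,dW,\qquad\zeta_t=\int_{S_1}^th(Y)\,dW,\qquad\chi=\xi+\beta\zeta,\qquad e_t=\frac{\chi_t}{\bar t},\qquad q_t=\frac{\ell^2}{n_0^{1/4}\,\bar t^{3/4}} .
\]
The parameters satisfy $\varepsilon^2n_0=\ell^3$ and $n_0\sqrt{\ell/S_1}=\varepsilon^2\sqrt{\ell S_1}=\ell^2$. Since $\bar t\ge\ell^3$, Lemma \ref{conc} gives $\int_{S_1}^t(1+Y^2)\,ds\lesssim\bar t$. Hence $|\xi|+|\zeta|\lesssim\sqrt{\ell\bar t}$, and integration by parts shows that for each fixed $p>1$
\begin{equation}\label{weights}
\int\bar t^{-p}(1+Y^2)\,dt\lesssim n_0^{1-p}.
\end{equation}

By \eqref{count}, the denominators in \eqref{mle} equal $p_i\bar t+O(\sqrt{\ell\bar t})$. Thus $\hat\theta_t-\theta\lesssim\sqrt{\ell/\bar t}$, the projection is inactive, and $\hat\theta$ changes by $O(\sqrt\ell/\bar t)$ over a unit of time. Furthermore $\PA\lesssim1$, and $\PA$ changes by $O(\ell/\bar t)$ over a unit of time. The variation of $z$ on a block is therefore $O(\ell^2/\bar t)$. Step 1 gives $E_{S_1}\lesssim\ell^2/n_0$. Now Lemma \ref{contr}, \eqref{near} and \eqref{occ} imply
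\begin{equation}\label{lag}
E_t\lesssim\frac{\ell^2}{\bar t},\qquad\int_{S_1}^t\big(|E|+|u-u^*|\big)\,ds\lesssim\ell^2\log\frac{3\bar t}{n_0}\lesssim\bar tq_t,\qquad\int|\psi(Y)|\,|u-u^*|\,dt\lesssim\frac{\ell^4}{n_0}.
\end{equation}

For the position average, \eqref{dpsi} and \eqref{lag} give
\[
\bar t\,(\PA_t-\delta)=n_0(\ML_{S_1}-\delta)-\int_{S_1}^t(X^*+E)\,ds=\xi_t+\zeta_t+O(\bar tq_t).
\]
In \eqref{mle}, the noise accumulated before $S_1$ is $\lesssim\varepsilon^2\sqrt{\ell S_1}=\ell^2$. By \eqref{lag}, replacing $u$ with $u^*$ in the later noise costs $O(\bar tq_t)$. Hence
\[
\hat\theta_{i,t}-\theta_i=\frac1{p_i\bar t}\int_{S_1}^t1_{\{u^*=i\}}\,dW+O(q_t),\qquad\ML_t-\delta=\frac{\xi_t}{\bar t}+O(q_t).
\]
In particular the clipping is inactive. Estimating $\beta$ causes an error $O(\ell/\bar t)$, and freezing $z$ between integer times causes an error $O(\ell^{3/2}/\bar t)$. Both are $O(q_t)$, so $D=e+O(q)$.

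We insert this into \eqref{id}. Note that $q\le\sqrt{\ell/\bar t}$ and $\int q\sqrt{\ell/\bar t}\,dt\le4\varepsilon\ell$, while $\int q^2(1+Y^2)\,dt\lesssim\ell^4/n_0=\varepsilon^2\ell$ by \eqref{weights}. The boundary term is $\lesssim\ell^2\sqrt{\ell/n_0}=\varepsilon\ell$. Therefore
\begin{equation}\label{lin}
\cR(S_1,T)=\int e^2dt-2\int e\,d(\xi+\zeta)+O(\varepsilon\ell).
\end{equation}

\emph{Step 3: averaging.} Let $\phi\in\{f^2,fh,h^2\}$ and $F_t=\int_{S_1}^t(\phi(Y)-\pi(\phi))\,ds$. Lemma \ref{conc} gives $F\lesssim\sqrt{\ell^3\bar t}$. We claim that
\begin{equation}\label{avg2}
\int_{S_1}^te^2\,dF\lesssim\varepsilon\ell,\qquad\int\bar t^{-1}dF\lesssim\varepsilon .
\end{equation}
The second bound follows directly by integration by parts. For the first, integrate by parts using
\[
d(e^2)=\frac{2e\,d\chi-2e^2dt}{\bar t}+\frac{d\langle\chi\rangle}{\bar t^2}.
\]
The terms $Fe^2$ and $\int|F|e^2\bar t^{-1}dt$ are $\lesssim\ell^{5/2}n_0^{-1/2}=\varepsilon\ell$. By \eqref{weights}, $\int|F|\bar t^{-2}d\langle\chi\rangle\lesssim\varepsilon$, and $\int Fe\,\bar t^{-1}d\chi$ has quadratic variation $\lesssim\varepsilon^2\ell$. This proves \eqref{avg2}. With $\sigma^2=\kappa+\beta^2\rho$, It\^o's formula for $\chi^2/\bar t$ now gives
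\begin{equation}\label{square}
0\le\frac{\chi_T^2}{\bar T}=\sigma^2\log\frac{\bar T}{n_0}+2\int e\,d\chi-\int e^2dt+O(\varepsilon).
\end{equation}

\emph{Step 4: the tail bound.} Let $\beta=\beta_\gamma(\theta)$, which is bounded away from zero on $\Theta$. Put
\[
N_t=\frac2{\sigma^2}\int_{S_1}^te\,(\beta\rho\,d\xi-\kappa\,d\zeta).
\]
By \eqref{avg2}, $\langle N\rangle_T=4\kappa\rho\sigma^{-2}\int e^2dt+O(\varepsilon\ell)$. The number $a=(\kappa+\beta\rho)/\sigma^2$ satisfies $a-1=(1-\beta)\beta\rho/\sigma^2$ and $a\beta-1=-(1-\beta)\kappa/\sigma^2$. Adding $a$ times \eqref{square} to \eqref{lin} therefore yields
\[
\cR(S_1,T)\le(\kappa+\beta\rho)\ell+(1-\beta)\Big(N_T-\frac\beta{4\kappa}\langle N\rangle_T\Big)+O(\varepsilon\ell).
\]
For $\beta=1$ the random term vanishes, which explains the role of position averaging. In general, Lemma \ref{mart}(1) shows that $N_T-\frac\beta{4\kappa}\langle N\rangle_T$ exceeds $2\kappa(\gamma\ell+1)/\beta$ with probability at most $T^{-\gamma}/2$. The theorem follows from \eqref{twoforms} and \eqref{early}.\qed

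\subsection{Proof of Proposition \ref{ml}}\label{pf:ml}

We keep the notation of Section \ref{pf:upper}, with $\beta=0$. Now $S_1=S$, $\varepsilon\to0$, $\chi=\xi$ and $\log(\bar T/n_0)\sim\ell$. Choose $\lambda>0$ and $\gamma'<\gamma$ with $\lambda^2\kappa\rho<2\gamma'$ and $\kappa+2\lambda\kappa\rho>c_*$. Apply Lemma \ref{tilt} with $B=W$ and $\eta=-\lambda e\,h(Y)1_{[S,\tau]}$, where $\tau$ is the first time at which $\int_S^t\eta^2ds=2\gamma'\ell$, or $T$ if that is earlier. Put $d\tilde W=dW-\eta\,dt$. All following asymptotics are in $\Q$-probability.

For $\phi=fh$, the integration by parts of Step 3 also gives $\int_S^te\,dF\lesssim\ell^3$. Hence $\xi_T=\int f(Y)\,d\tilde W+O(\ell^3)$, and so $\xi_T^2/\bar T=o(\ell)$. Put $I=\int e^2dt$. By \eqref{avg2} and Lemma \ref{mart}(1), the integrals $\int ef(Y)\,d\tilde W$ and $\int eh(Y)\,d\tilde W$ are $o(\ell+I)$, while $\int ef(Y)\eta\,dt=o(\ell)$. Thus $\int e\,d\xi=o(\ell+I)$, and \eqref{square} gives $I=\kappa\ell+o(\ell)$.

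By \eqref{avg2}, $\int e^2h(Y)^2dt=\kappa\rho\ell+o(\ell)$. Consequently $\Q(\tau=T)\to1$ and $\int e\,d\zeta=-\lambda\kappa\rho\ell+o(\ell)$. Now \eqref{lin} shows that $\cR(S,T)/\ell\to\kappa+2\lambda\kappa\rho>c_*$, and Lemma \ref{tilt} gives the claim.\qed

\end{document}
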